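\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Law}{\mathrm{Law}}

\title{A Short Proof of a Corrected Sensitivity Bound\\
for Lipschitz Mean Field Control with Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Dayan{\i}kl{\i}, Lauri\`ere and Zhang on mean field control with an approximate population distribution. The setting has a finite horizon, constant volatilities, Lipschitz data and uniformly Lipschitz feedback controls. The theorem asserts that a time-integrated mean squared Wasserstein error $\delta$ changes the optimal value, and the quality of near optimal controls, by $O(\delta)$. It cannot be proved as printed: we give a counterexample to both conclusions. We prove both conclusions, for errors bounded uniformly over the controls, with $O(\delta)$ replaced by $O(\sqrt\delta)$ plus a multiple of the error at the final time. The last term is absent if the terminal cost ignores the distribution. Neither change can be avoided in general. The proof consists of one scalar differential inequality and needs no It\^o calculus and no auxiliary lemma.
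\end{abstract}

\section{Introduction}

Mean field control (MFC) describes how a large population of cooperating agents can minimize a common cost; see~\cite{CD}. Under a common noise the population distribution is random, so it is natural to feed it to the control. An algorithm only has access to an approximation of this distribution. One would therefore like to know how much is lost when the approximation is used in the drift, the costs and the control at once.

Dayan{\i}kl{\i}, Lauri\`ere and Zhang~\cite{DLZ} formulated this question for Lipschitz data, constant volatilities and controls with a common Lipschitz constant. Their main result, \cite[Theorem~3.1]{DLZ}, assumes that the mean squared Wasserstein error, integrated over the horizon $[0,T]$, is at most $\delta$. It concludes that the two optimal values differ by at most $C\delta$, and that an $\epsilon$-optimal control of the perturbed problem is $(\epsilon+C\delta)$-optimal for the original one. The argument goes through a separate stability lemma, proved with It\^o's formula, Young's inequality and two applications of Gr\"onwall's lemma. We know of no other proof.

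Our contribution, in the same setting, has two parts. Firstly, we correct the statement. \emph{The printed theorem is false, so we do not prove it as printed.} The rate must be $\sqrt\delta$, and the error at time $T$ must enter the bound when the terminal cost depends on the distribution. A single example shows that both changes are needed in both conclusions. Secondly, we give a short proof of the corrected theorem, with explicit constants and no further assumption on the data. It uses the classical synchronous coupling~\cite{McKean,Sznitman}. The simplification comes from the choice of unknown: we estimate the accumulated distance between the \emph{inputs} of the coefficients in the two problems. This one quantity bounds the error in the state, in the distribution and in the cost.

Section~\ref{sec:background} fixes the setting. Section~\ref{sec:sens} contains the theorem and its proof, the counterexample, and the consequence for particle systems. Limitations are listed in Section~\ref{sec:conclusion}, and earlier work is discussed in Section~\ref{sec:related}.

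\section{Background}\label{sec:background}

We keep the model of~\cite{DLZ}. States lie in $\RR^d$, actions lie in $\RR^k$, and $T>0$ is the horizon. The set $\cP^2(\RR^d)$ of probability measures with a finite second moment carries the Wasserstein distance $\cW_2$: the number $\cW_2(\mu,\mu')^2$ is the infimum of $\int|x-x'|^2\dd\gamma$ over the couplings $\gamma$ of $\mu$ and $\mu'$. We write $m(\mu)$ for the mean of $\mu$, which is a $1$-Lipschitz function of $\mu$. For a random variable $Z$ we write $\|Z\|=\EE[|Z|^2]^{1/2}$.

A filtered probability space carries an initial state $X_0\sim\mu_0\in\cP^2(\RR^d)$ and two $d$-dimensional Brownian motions $W$ and $W^0$, all three independent. The common noise $W^0$ generates the filtration $(\cF^0_t)$. The volatilities $\sigma,\sigma_0$ are real constants. Given $V>0$, the class $\VV$ consists of the $V$-Lipschitz functions $v:[0,T]\times\RR^d\times\cP^2(\RR^d)\to\RR^k$. On product spaces we always use the sum of the distances.

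\medskip
\noindent\textbf{Problem 1 (Exact distribution)} \textit{Find the infimum over $v\in\VV$ of
\[
J(v)=\EE\bigg[\int_0^T f(t,X^v_t,A^v_t,\mu^v_t)\dd t+g(X^v_T,\mu^v_T)\bigg],
\]
where $\mu^v_t=\Law(X^v_t|\cF^0_t)$, $A^v_t=v(t,X^v_t,\mu^v_t)$ and}
\[
X^v_t=X_0+\int_0^t b(s,X^v_s,A^v_s,\mu^v_s)\dd s+\sigma W_t+\sigma_0W^0_t .
\]

\noindent\textbf{Standing assumption.} The drift $b$ and the costs $f,g$ are $L$-Lipschitz for some $L>0$.

\medskip
Under this assumption the state equation has a unique solution with $\sup_t\|X^v_t\|<\infty$; see~\cite[Section~2.1]{CD}. Solutions are always understood in this square-integrable sense, and conditional laws are taken jointly measurable in $(t,\omega)$. We let $\ell\in[0,L]$ be the Lipschitz constant of $g$ in its measure argument alone. For each $v\in\VV$, the closed-loop coefficients
\[
b^v(t,x,\mu)=b(t,x,v(t,x,\mu),\mu),\qquad f^v(t,x,\mu)=f(t,x,v(t,x,\mu),\mu)
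\]
are Lipschitz in $(x,\mu)$ with constant $K:=L(1+V)$.

\section{Sensitivity to an approximate distribution}\label{sec:sens}

\subsection{Perturbed problem and main estimate}

For each control $v$, an approximation scheme supplies a progressively measurable $\cP^2(\RR^d)$-valued process $\tilde\mu^v$ and a corresponding state $\hat X^v$ as below. We do not require $\tilde\mu^v$ to be adapted to the common noise.

\medskip
\noindent\textbf{Problem 2 (Approximate distribution)} \textit{Find the infimum over $v\in\VV$ of
\[
\tilde J(v)=\EE\bigg[\int_0^T f(t,\hat X^v_t,\hat A^v_t,\tilde\mu^v_t)\dd t+g(\hat X^v_T,\tilde\mu^v_T)\bigg],
\]
where $\hat A^v_t=v(t,\hat X^v_t,\tilde\mu^v_t)$ and}
\[
\hat X^v_t=X_0+\int_0^t b(s,\hat X^v_s,\hat A^v_s,\tilde\mu^v_s)\dd s+\sigma W_t+\sigma_0W^0_t .
\]

The error of the scheme at time $t$ is
\[
\eta^v(t)=\|\cW_2(\tilde\mu^v_t,\hat\mu^v_t)\|,\qquad\text{where }\hat\mu^v_t=\Law(\hat X^v_t|\cF^0_t).
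\]
In this notation, the hypothesis of~\cite[Theorem~3.1]{DLZ} is
\begin{equation}\label{eq:hyp}
\int_0^T\eta^v(t)^2\dd t\le\delta\qquad\text{for all }v\in\VV .
\end{equation}
The uniformity in $v$ is implicit in~\cite{DLZ}, where it is used to pass to the infimum. Here is the corrected theorem. Terms with a factor $\ell$ are read as zero when $\ell=0$.

\begin{theorem}\label{thm:main}
Under the standing assumption, let $C=K(1+2L)e^{2KT}$.
\begin{enumerate}
\item[(i)] For every $v\in\VV$ for which the right-hand side is finite,
\begin{equation}\label{eq:main}
|J(v)-\tilde J(v)|\le C\int_0^T\eta^v(t)\dd t+\ell\,\eta^v(T).
\end{equation}
\item[(ii)] Suppose that \eqref{eq:hyp} holds and that $\Delta:=C\sqrt{T\delta}+\ell\sup_{v\in\VV}\eta^v(T)$ is finite. Then either both optimal values are $-\infty$, or both are finite and
\[
\Big|\inf_{\VV}J-\inf_{\VV}\tilde J\Big|\le\Delta .
\]
Moreover, if $\epsilon\ge0$ and $v^*\in\VV$ satisfies $\tilde J(v^*)\le\inf_{\VV}\tilde J+\epsilon$, then
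\[
J(v^*)\le\inf_{\VV}J+\epsilon+2\Delta .
\]
\end{enumerate}
\end{theorem}

Thus both conclusions hold at rate $\sqrt\delta$ under \eqref{eq:hyp} alone if $g$ does not depend on the distribution. For a general $g$ they hold at this rate if also $\eta^v(T)^2\le\delta$ for all $v$.

\begin{proof}
Fix $v$ and omit it from the processes and from $\eta$. The conditional law of $(X_t,\hat X_t)$ given $\cF^0_t$ is a coupling of $\mu_t$ and $\hat\mu_t$, so $\cW_2(\mu_t,\hat\mu_t)^2\le\EE[|X_t-\hat X_t|^2\,|\,\cF^0_t]$. By the triangle inequality,
\begin{equation}\label{eq:law}
\|\cW_2(\mu_t,\tilde\mu_t)\|\le\|X_t-\hat X_t\|+\eta(t).
\end{equation}
In particular, the function
\[
R(t)=\int_0^t\Big(\|X_s-\hat X_s\|+\|\cW_2(\mu_s,\tilde\mu_s)\|\Big)\dd s
\]
is finite and absolutely continuous. When we subtract the two state equations, the noises cancel. Since $b^v$ is $K$-Lipschitz, the triangle inequality for integrals gives
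\begin{equation}\label{eq:state}
\|X_t-\hat X_t\|\le KR(t).
\end{equation}
By \eqref{eq:law} and \eqref{eq:state}, $R'\le2KR+\eta$ almost everywhere. Hence $(e^{-2Kt}R)'\le\eta$, and $R(T)\le e^{2KT}\int_0^T\eta(t)\dd t$. The Lipschitz bounds on $f^v$ and $g$, with \eqref{eq:law} and \eqref{eq:state} at $t=T$, yield
\[
|J(v)-\tilde J(v)|\le KR(T)+L\|X_T-\hat X_T\|+\ell\,\|\cW_2(\mu_T,\tilde\mu_T)\|\le K(1+2L)R(T)+\ell\,\eta(T).
\]
This proves (i).

In (ii), the Cauchy--Schwarz inequality gives $\int_0^T\eta^v(t)\dd t\le\sqrt{T\delta}$, so $|J-\tilde J|\le\Delta$ on $\VV$. Taking infima gives the first claim, and then $J(v^*)\le\tilde J(v^*)+\Delta\le\inf_\VV\tilde J+\epsilon+\Delta\le\inf_\VV J+\epsilon+2\Delta$.
\end{proof}

\begin{remark}
The stability lemma \cite[Lemma~A.1]{DLZ} is not used above. For our dynamics it follows from the proof, since under \eqref{eq:hyp}
\[
\|\cW_2(\mu_t,\hat\mu_t)\|^2\le\|X_t-\hat X_t\|^2\le K^2R(T)^2\le K^2e^{4KT}T\delta .
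\]
That lemma also allows state-dependent volatilities, although the theorem of~\cite{DLZ} does not. Appendix~\ref{app} covers this case.
\end{remark}

\subsection{Necessity of the two corrections}

The printed theorem has $C\delta$ in place of $\Delta$ and $2\Delta$, with $C$ depending only on $L$, $V$ and $T$. The next example shows that, up to constants, the right-hand side of \eqref{eq:main} is the true size of the loss for every continuous error profile.

\begin{proposition}\label{prop:example}
Let $d=k=1$, $\sigma_0=0$ and $m(\mu_0)=0$, with $\sigma$, $V$ and $T$ arbitrary. Take the $2$-Lipschitz data
\[
b=a+m(\mu)-x,\qquad f=m(\mu)-x,\qquad g=m(\mu)-x+|m(\mu)|,
\]
where $x$ is the state and $a$ is the action. Given a continuous $h:[0,T]\to[0,\infty)$, let $\tilde\mu^v_t$ be the translate of $\hat\mu^v_t$ by $h(t)$, and set $H=\int_0^Th(t)\dd t+h(T)$. Then $\eta^v=h$ for every $v\in\VV$, the constant control $v^*=-H/T$ minimizes $\tilde J$, and
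\[
\inf_\VV\tilde J-\inf_\VV J=H,\qquad J(v^*)-\inf_\VV J=H .
\]
\end{proposition}

\begin{proof}
Translations are isometries of $\cP^2(\RR)$. So the perturbed equation is a McKean--Vlasov equation whose drift is continuous in $t$ and Lipschitz in $(x,\mu)$, and it is well posed. Coupling by translation gives $\cW_2(\tilde\mu^v_t,\hat\mu^v_t)\le h(t)$, and comparing the means gives equality.

Since $\sigma_0=0$, the measures are deterministic. We have
\begin{equation}\label{eq:means}
\EE[m(\mu^v_t)-X^v_t]=0,\qquad\EE[m(\tilde\mu^v_t)-\hat X^v_t]=h(t).
\end{equation}
Taking expectations in the state equations, we get $m(\mu^v_T)=\EE\int_0^TA^v_t\dd t$ and $m(\tilde\mu^v_T)=H+\EE\int_0^T\hat A^v_t\dd t$. Using \eqref{eq:means} again in the costs, we find
\[
J(v)=\bigg|\EE\int_0^TA^v_t\dd t\bigg|,\qquad
\tilde J(v)=H+\bigg|H+\EE\int_0^T\hat A^v_t\dd t\bigg| .
\]
Therefore $\inf_\VV J=J(0)=0$, $\inf_\VV\tilde J=\tilde J(v^*)=H$ and $J(v^*)=H$.
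\end{proof}

The data do not depend on $h$, and $v^*$ is $\epsilon$-optimal for $\tilde J$ for every $\epsilon>0$. So each of the following choices contradicts both conclusions of~\cite[Theorem~3.1]{DLZ}.

\medskip
\noindent\textbf{The square root is needed.} Take $h(t)=\sqrt{3\delta/T}\,(1-t/T)$. Then \eqref{eq:hyp} holds with equality and there is no error at time $T$. Yet $H=\frac12\sqrt{3T\delta}$, which is not $O(\delta)$ as $\delta\to0$.

\medskip
\noindent\textbf{The terminal error is needed.} Take $h(t)=(t/T)^n$. Then \eqref{eq:hyp} holds with $\delta=T/(2n+1)$, while $H\ge1$ for all $n$. Under \eqref{eq:hyp} alone, no bound tending to zero with $\delta$ is possible.

\begin{remark}
A common noise does not restore the printed bound on the values. The identities \eqref{eq:means} hold for every $\sigma_0$, by the tower property. If we delete the term $|m(\mu)|$ from $g$, they give $J\equiv0$ and $\tilde J\equiv H$. If we take $g=0$, they give $J\equiv0$ and $\tilde J\equiv\int_0^Th(t)\dd t$, so the square root is needed even when $\ell=0$.
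\end{remark}

\begin{remark}
Both problems arise at the step of~\cite{DLZ} that passes from Lemma~A.1 to the costs. The lemma bounds squared distances by a multiple of $\delta$, whereas Lipschitz costs involve first powers. Also, the terminal cost involves $\cW_2(\tilde\mu_T,\hat\mu_T)$, which neither the lemma nor \eqref{eq:hyp} controls.
\end{remark}

\subsection{Application to $N$ particles}

In~\cite{DLZ} the theorem serves to justify a particle method. The terminal error causes no difficulty in this application. Let $(X^i_0,W^i)_{i\ge1}$ be independent copies of $(X_0,W)$, independent of $W^0$.

\medskip
\noindent\textbf{Problem 3 (Empirical distribution)} \textit{Find the infimum over $v\in\VV$ of
\[
J^N(v)=\frac1N\sum_{i=1}^N\EE\bigg[\int_0^Tf^v(t,Y^i_t,\mu^N_t)\dd t+g(Y^i_T,\mu^N_T)\bigg],
\]
where $\mu^N_t$ is the empirical measure of $Y^1_t,\dots,Y^N_t$ and}
\[
Y^i_t=X^i_0+\int_0^tb^v(s,Y^i_s,\mu^N_s)\dd s+\sigma W^i_t+\sigma_0W^0_t .
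\]

\begin{corollary}\label{cor:N}
In addition to the standing assumption, suppose that $\mu_0$ has a finite moment of some order $q>4$. Let $\delta_N=N^{-2/\max(d,4)}(1+\mathbf 1_{d=4}\ln N)$. Then
\[
\sup_{v\in\VV}|J(v)-J^N(v)|\le C'\sqrt{\delta_N},
\]
where $C'$ depends only on $L,V,T,d,q,\sigma$ and that moment. Hence the conclusions of Theorem~\ref{thm:main}(ii) hold with $\tilde J=J^N$ and $\Delta=C'\sqrt{\delta_N}$, on $\VV$ or on any nonempty subclass of $\VV$.
\end{corollary}

The proof is in Appendix~\ref{app}. This result takes the place of \cite[Corollaries~3.4 and~3.5]{DLZ}, which state the rate $\delta_N$.

\section{Conclusion and limitations}\label{sec:conclusion}

\noindent\textbf{Conclusion.} For Lipschitz data, uniformly Lipschitz controls and constant volatilities, the sensitivity of an MFC problem to the distribution follows from the single inequality $R'\le2KR+\eta$. The loss is at most a constant times the time integral of the Wasserstein error plus its terminal value, and this order is attained.

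\medskip
\noindent\textbf{Limitations.} Our bound is weaker than the one printed in~\cite{DLZ}, as it must be by Proposition~\ref{prop:example}. We do not claim that the constant $C$ is optimal, and faster rates may hold for smoother data or for particular schemes. As in~\cite{DLZ}, the theory does not cover quadratic costs, and it does not compare $\VV$ with larger classes of controls.

\section{Related work}\label{sec:related}

The three problems, the form of the two conclusions and the final passage to infima come from~\cite{DLZ}. Driving two equations by the same noise and closing the estimate by Gr\"onwall's argument goes back to McKean~\cite{McKean} and Sznitman~\cite{Sznitman}; see~\cite{Bolley} for a survey and \cite[Section~2.1]{CD} for the case of a common noise. In particular, Sznitman already cancels additive noise by subtraction, and Dobrushin~\cite{Dobrushin} proves Wasserstein stability for Vlasov equations in a similar way. Our integrating factor is Gr\"onwall's argument, used once. We claim no novelty for these tools. What we add is the counterexample, the corrected statement, and the arrangement of the proof around $R$, which removes the separate estimates for the state and for its law.

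Related bounds are known in other settings. In discrete time, Bayraktar, B\"auerle and Kara~\cite{BBK} bound the regret incurred when the distribution is estimated from a sub-population. Reisinger, Stockinger and Zhang~\cite{RSZ} control the error of an approximate solution of a McKean--Vlasov forward-backward system by its residual, and $\eta$ plays the role of a residual here. Daudin, Delarue and Jackson~\cite{DDJ} and Munoz~\cite{Munoz} study optimal convergence rates for $N$-particle value functions. They impose no common Lipschitz bound on the feedbacks, which makes their problem different from, and much harder than, that of Corollary~\ref{cor:N}.

\begin{thebibliography}{99}

\bibitem{BBK} E.~Bayraktar, N.~B\"auerle and A.~D.~Kara. Finite approximations for mean field type multi-agent control and their near optimality. arXiv:2211.09633.

\bibitem{Bolley} F.~Bolley. Optimal coupling for mean field limits. arXiv:1009.3855.

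\bibitem{CD} R.~Carmona and F.~Delarue. \emph{Probabilistic Theory of Mean Field Games with Applications II}. Springer, 2018.

\bibitem{DDJ} S.~Daudin, F.~Delarue and J.~Jackson. On the optimal rate for the convergence problem in mean field control. \emph{J. Funct. Anal.} 287, 2024.

\bibitem{DLZ} G.~Dayan{\i}kl{\i}, M.~Lauri\`ere and J.~Zhang. Deep learning for population-dependent controls in mean field control problems with common noise. arXiv:2306.04788.

\bibitem{Dobrushin} R.~L.~Dobrushin. Vlasov equations. \emph{Funct. Anal. Appl.} 13:115--123, 1979.

\bibitem{FG} N.~Fournier and A.~Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. \emph{Probab. Theory Related Fields} 162:707--738, 2015.

\bibitem{McKean} H.~P.~McKean. Propagation of chaos for a class of non-linear parabolic equations. In \emph{Stochastic Differential Equations}, Lecture Series in Differential Equations, Session 7, Catholic University, 41--57, 1967.

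\bibitem{Munoz} S.~Munoz. The optimal rate of convergence in mean field control via recoupled shadow flows. arXiv:2607.11062.

\bibitem{RSZ} C.~Reisinger, W.~Stockinger and Y.~Zhang. A posteriori error estimates for fully coupled McKean--Vlasov forward-backward SDEs. arXiv:2007.07731.

\bibitem{Sznitman} A.-S.~Sznitman. Topics in propagation of chaos. In \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX}, Lecture Notes in Math. 1464, Springer, 1991.

\end{thebibliography}

\appendix
\section{Proofs of the complementary results in Section~\ref{sec:sens}}\label{app}

Nothing in this appendix is needed for Theorem~\ref{thm:main} or Proposition~\ref{prop:example}.

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:N}.} We use the following case of~\cite[Theorem~1]{FG}, obtained by taking $p=2$ and centering the measure. If $q>4$ and $\nu^N$ is the empirical measure of $N$ independent samples from $\nu\in\cP^2(\RR^d)$, then
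\begin{equation}\label{eq:FG}
\EE[\cW_2(\nu^N,\nu)^2]\le c_{d,q}\,M(\nu)^{2/q}\,\delta_N,\qquad\text{where } M(\nu)=\int|x-m(\nu)|^q\,\nu(\mathrm{d}x).
\end{equation}

Fix $v$, write $\mu_t=\mu^v_t$, and let $X^i$ solve the equation of Problem~1 with $(X^i_0,W^i)$ in place of $(X_0,W)$. Given $\cF^0_t$, the variables $X^i_t$ are independent with law $\mu_t$. Let $\nu^N_t$ be the empirical measure of the first $N$ of them, and let $\eta_N(t)=\|\cW_2(\mu_t,\nu^N_t)\|$.

We first bound $\eta_N$. The equations for $X^1$ and $X^2$ contain the same measure and the same common noise, so Gr\"onwall's lemma gives
\[
|X^1_t-X^2_t|\le Z:=e^{KT}\Big(|X^1_0-X^2_0|+|\sigma|\sup_{s\le T}|W^1_s-W^2_s|\Big).
\]
The variable $Z$ does not depend on $v$, and $\EE[Z^q]<\infty$. By Jensen's inequality, $\EE[M(\mu_t)]\le\EE[|X^1_t-X^2_t|^q]\le\EE[Z^q]$. Applying \eqref{eq:FG} conditionally on $\cF^0_t$, and then Jensen's inequality again, we obtain
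\[
\eta_N(t)^2\le c_{d,q}\,\EE[Z^q]^{2/q}\,\delta_N\qquad\text{for all }t\in[0,T]\text{ and }v\in\VV .
\]

The pairs $(X^i,Y^i)_{i\le N}$ are exchangeable. Matching $X^i_t$ with $Y^i_t$ therefore gives $\|\cW_2(\nu^N_t,\mu^N_t)\|\le\|X^1_t-Y^1_t\|$, and hence
\[
\|\cW_2(\mu_t,\mu^N_t)\|\le\|X^1_t-Y^1_t\|+\eta_N(t).
\]
This is \eqref{eq:law} for $(X,\hat X,\tilde\mu,\eta)=(X^1,Y^1,\mu^N,\eta_N)$, and the proof of \eqref{eq:main} uses the definition of $\eta$ only through \eqref{eq:law}. By exchangeability, $J^N(v)$ is the cost of the first particle. So $|J(v)-J^N(v)|\le(CT+\ell)\sup_t\eta_N(t)$, which is the stated bound. The claims on infima and near optimal controls follow as in Theorem~\ref{thm:main}(ii).\qed

\medskip
\noindent\textbf{Variable volatilities.} Suppose that $\sigma$ and $\sigma_0$ are matrix-valued functions of $(t,x,a,\mu)$ that are $L$-Lipschitz for the Frobenius norm. In each problem they are evaluated at the same arguments as $b$. Assume \eqref{eq:hyp}. Inequality \eqref{eq:law} is unchanged. Let $\rho$ be the integrand of $R$, and let $Q(t)=\int_0^t\rho(s)^2\dd s$, which is finite by \eqref{eq:law}. The Cauchy--Schwarz inequality and the It\^o isometry replace \eqref{eq:state} by
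\[
\|X_t-\hat X_t\|\le K_1\sqrt{Q(t)},\qquad K_1=K(\sqrt T+2).
\]
Thus $Q'\le(2K_1\sqrt Q+\eta)^2\le8K_1^2Q+2\eta^2$ almost everywhere, and $Q(T)\le2e^{8K_1^2T}\delta$. This gives $\|\cW_2(\mu_t,\hat\mu_t)\|^2\le\|X_t-\hat X_t\|^2\le2K_1^2e^{8K_1^2T}\delta$, which is the estimate of~\cite[Lemma~A.1]{DLZ}. Since $R(T)\le\sqrt{TQ(T)}$, the costs satisfy
\[
|J(v)-\tilde J(v)|\le\big(K\sqrt T+2LK_1\big)\sqrt{Q(T)}+\ell\,\eta^v(T).
\]
Hence Theorem~\ref{thm:main}(ii) remains true, with another constant $C$ depending only on $L$, $V$ and $T$.

\end{document}
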